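# A Classification of Compositionally Generalizing Decoders for Object-Centric Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Object-centric models are meant to handle combinations of objects that never occur in training. Additive decoders provably do so, but their slots cannot interact, and it has been open which interactions can be allowed. We answer this question for guarantees that tolerate small training error and hold uniformly over an architecture. An architecture here is any set of continuous decoders that leaves the appearance of single slots unrestricted. We prove that it generalizes if and only if every two slots are combined by a Lie group law on image space, subject to a compatibility identity for triples. If slots are interchangeable, the only solutions are additive decoders followed by a fixed invertible link. This rigidity is quantitative: if test error is at most a multiple of training error plus $\varepsilon$, every decoder is within $O(\varepsilon)$ of an additive decoder followed by a link. Ordered slots also admit noncommutative laws such as alpha compositing, for which we prove unsupervised compositional generalization. We also give the classification for training sets that contain all $r$-tuples of slot values.

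## 1 Introduction

A learner that knows two objects should be able to interpret a scene containing both. Wiedemer et al. (2024) proved that an autoencoder can acquire this ability from a thin subset of all scenes. Their argument has two parts. An *additive* decoder extrapolates to unseen combinations of slots, and a *compositional consistency* loss passes this ability on to the encoder.

Additivity excludes occlusion, shadows and every other interaction. Wiedemer et al. therefore asked how interactions can be admitted without losing generalization. Later work added polynomial interactions (Brady et al., 2025), giving what Brady et al. (2026) describe as the largest class known to generalize. Each of these results verifies a proposed class. They leave open whether some quite different design would do better.

We determine all designs, without assuming a parametric form or differentiability.

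- Generalization forces a Lie group structure on image space. With interchangeable slots, it forces additivity up to a link (Thm. 1).
- A linear error bound forces additivity even for ordered slots. For interchangeable slots, approximate generalization is equivalent to approximate additivity (Thm. 2).
- If training covers all $r$-tuples of slots, with $r\ge2$, the only solutions are sums of $r$-slot terms followed by a link (Thm. 3).
- Autoencoders built on noncommutative group laws can identify interacting objects and generalize compositionally (Thm. 4).

**Notation.** We write $[K]=\{1,\dots,K\}$, $|\cdot|$ for the Euclidean norm, and $\|p\|_A=\sup_{z\in A}|p(z)|$.

## 2 Problem Setup

A scene has $K\ge2$ slots of dimension $M\ge2$. The latent space is $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_K$ with $\mathcal Z_k=[0,1]^M$, and images lie in $\mathbb R^N$. A training set $\mathcal Z^S\subseteq\mathcal Z$ is *slot-supported* if it projects onto every $\mathcal Z_k$. Throughout, $1\le r<K$. The setting of Wiedemer et al. is $r=1$.

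**Definition 1 (Training sets).** For $0<\delta<1/r$, the *strip* $\mathcal Z^{\delta,r}$ consists of all $z$ such that, among any $r+1$ slots, some two satisfy $\|z_j-z_k\|_\infty\le\delta$. A training set *holds out $(r+1)$-tuples* if, for each set $J$ of $r+1$ slots, there are nonempty open intervals $U_k\subset[0,1]$ such that no training point has $z_{k,1}\in U_k$ for all $k\in J$.

The strip contains every joint value of any $r$ slots and holds out $(r+1)$-tuples. For $r=1$ it is a diagonal band. A hold-out set can also be much larger and contain almost all of $\mathcal Z$.

**Definition 2 (Architecture).** An *architecture* is a set $\mathcal F$ of continuous maps $(\mathbb R^M)^K\to\mathbb R^N$. It is *interchangeable* if it is closed under permuting the $K$ arguments. We write $\mathcal F^*$ for the set of maps
$$z\mapsto f\big(h_1(z_1),\dots,h_K(z_K)\big),$$
where $f\in\mathcal F$ and each $h_k:\mathcal Z_k\to\mathbb R^M$ is a smooth embedding.

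The $h_k$ are the changes of coordinates that slot identifiability leaves undetermined. The set $\mathcal F$ may consist of injective maps only, and it may share weights across slots.

**Definition 3 (Expressivity).** $\mathcal F$ is *$r$-expressive* if every continuous map $\mathcal Z\to\mathbb R^N$ can be approximated by members of $\mathcal F^*$, uniformly on
$$\{z\in\mathcal Z: z_k\ne0\text{ for at most } r \text{ slots } k\}.$$
For $r=1$ we say *expressive*.

An expressive architecture can fit whatever happens when one slot at a time departs from a reference scene. Additive and softmax-masked decoders with universal slot networks are expressive.

**Definition 4 (Generalization).** $\mathcal F$ *generalizes stably* from $\mathcal Z^S$ if every sequence in $\mathcal F^*$ that converges uniformly on $\mathcal Z^S$ converges at every point of $\mathcal Z$. It *$(L,\varepsilon)$-generalizes*, for $L\ge1$ and $\varepsilon\ge0$, if
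$$\|p-q\|_{\mathcal Z}\le L\,\|p-q\|_{\mathcal Z^S}+\varepsilon\qquad\text{for all }p,q\in\mathcal F^*.$$

**What stability asks.** If stability fails, $\mathcal F^*$ contains pairs of a ground truth and a model, uniformly bounded on $\mathcal Z^S$, whose training error tends to zero while their error at a fixed test scene does not. Stability is therefore necessary for any uniform bound on test error that vanishes with training error, at whatever rate.

**Why exact agreement is not enough.** One could ask only that exact agreement on a strip imply agreement on $\mathcal Z$. By the identity theorem, the class of all real-analytic immersions has that property, although it imposes no compositional structure.

## 3 Generalizing Decoders in Theory

All proofs are in App. A.

### 3.1 Decoder Generalization via Group Laws

A *Lie group law* on $\mathbb R^N$ is a multiplication $\circ$ with identity $0$ that makes $\mathbb R^N$ a topological group isomorphic to a Lie group. Its *bracket* is $[u,x,v]=u\circ x^{-1}\circ v$.

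**Definition 5 (Compatible family).** A *compatible family* assigns a Lie group law $\circ_{jk}$ to each ordered pair of distinct slots, such that $a\circ_{kj}b=b\circ_{jk}a$ and
$$\big[[a,x,b]_{ij},\,a,\,[a,x,c]_{ik}\big]_{jk}=\big[[a,x,b]_{ij},\,b,\,[b,x,c]_{jk}\big]_{ik}\tag{1}$$
for all distinct $i,j,k$ and all $x,a,b,c\in\mathbb R^N$. A decoder *factorizes* over the family if, whenever all slots except $j,k$ are frozen, it has the form $\varphi(z_j)\circ_{jk}\varphi'(z_k)$.

Eq. 1 says that the effect of changing three slots does not depend on which change is processed first.

**Theorem 1 (Classification).** *For an expressive architecture $\mathcal F$, the following are equivalent.*

1. *$\mathcal F$ generalizes stably from some training set that holds out pairs.*
2. *All members of $\mathcal F$ factorize over one compatible family.*
3. *$\mathcal F$ generalizes stably from every strip $\mathcal Z^{\delta,1}$.*

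*Every compatible family arises from some expressive architecture. If $\mathcal F$ is interchangeable, the conditions hold if and only if there is a homeomorphism $\psi$ of $\mathbb R^N$ such that every $f\in\mathcal F$ has the form*
$$f(z)=\psi\Big(\sum_{k=1}^K\varphi_k(z_k)\Big).\tag{2}$$

The link $\psi$ is invertible and is the same for the whole architecture. Eq. 2 is thus ordinary additivity in another coordinate system on images.

Ordered slots allow more. For any Lie group law, the *product decoders*
$$f(z)=\varphi_1(z_1)\circ\varphi_2(z_2)\circ\dots\circ\varphi_K(z_K)\tag{3}$$
factorize with $\circ_{jk}=\circ$ for $j<k$. They can have interactions of every order up to $K$.

### 3.2 Additivity via Error Bounds

**Theorem 2 (Quantitative rigidity).** *Let $\mathcal F$ be expressive and $(L,\varepsilon)$-generalize from a training set that holds out pairs. There is $C=C(L,N)$ such that the following hold.*

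*(a) If $\varepsilon=0$, Eq. 2 holds with a $C$-bi-Lipschitz link, whether or not $\mathcal F$ is interchangeable.*

*(b) If $\mathcal F$ is interchangeable, there are $C$-Lipschitz maps $\theta,\psi:\mathbb R^N\to\mathbb R^N$ with $|\psi(\theta(x))-x|\le C\varepsilon$ for all $x$, and every $f\in\mathcal F$ has continuous slot functions $\varphi_k$ with*
$$\sup_z\Big|\theta(f(z))-\sum_k\varphi_k(z_k)\Big|\le CK^2\varepsilon,\qquad \sup_z\Big|f(z)-\psi\Big(\sum_k\varphi_k(z_k)\Big)\Big|\le CK^2\varepsilon.$$

*Conversely, either conclusion implies $(C',C'\varepsilon)$-generalization from $\mathcal Z^{\delta,1}$, where $C'=C'(C,K,\delta)$.*

For interchangeable slots, any interaction that a link cannot remove therefore costs a proportional worst-case test error.

### 3.3 Higher Interactions via Richer Training Sets

One may instead learn interactions among $r$ slots from data and extrapolate only to larger groups. The noncommutative solutions then disappear.

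**Theorem 3 (Higher orders).** *Let $r\ge2$ and let $\mathcal F$ be $r$-expressive, not necessarily interchangeable. The following are equivalent.*

1. *$\mathcal F$ generalizes stably from some training set that holds out $(r+1)$-tuples.*
2. *There is a homeomorphism $\psi$ of $\mathbb R^N$ such that every $f\in\mathcal F$ has the form $f(z)=\psi\big(\sum_{|I|=r}\varphi_I(z_I)\big)$.*
3. *$\mathcal F$ generalizes stably from every strip $\mathcal Z^{\delta,r}$.*

### 3.4 From Decoders to Autoencoders

Product decoders also support unsupervised learning. Fix a smooth group law on $\mathbb R^N$ and a generator $f$ as in Eq. 3. Let $V_k\subset\mathbb R^{KM}$ be the directions of slot $k$. For constant vectors $u,v$, define the Lie algebra valued derivatives
$$\omega(u)=(\partial_uf)\,f^{-1},\qquad B(v,u)=\partial_v\,\omega(u).$$
Let $\mathcal T=\omega(\mathbb R^{KM})$, and let $[\mathcal T,\mathcal T]$ be the span of the Lie brackets of its elements. We use two conditions.

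- **Nonlinearity.** At each interior training point, the vectors $B(e_a,e_b)$, for coordinates $a\le b$ in a common slot, are linearly independent modulo $\mathcal T+[\mathcal T,\mathcal T]$.
- **Visible order.** Either the group is abelian, or for each $k<K$ there is an interior training point where $[\omega(V_k),\omega(V_{k+1})]\not\subseteq\mathcal T$.

For ordinary addition, the first is the sufficient nonlinearity condition of Lachapelle et al. (2023), whose argument we adapt.

**Theorem 4 (Autoencoders with interacting slots).** *Let $\mathcal Z^S$ be closed, convex and slot-supported, with nonempty interior. Let $f$ be a $C^2$ embedding of $\mathcal Z$ of the form (3) that satisfies both conditions. Let $\hat g:\mathbb R^N\to\mathbb R^{KM}$ be a $C^2$ encoder and $\hat f$ a $C^2$ product decoder for the same law. Suppose the reconstruction and consistency losses vanish, that is,*
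$$\hat f\hat g=\mathrm{id}\ \text{ on } f(\mathcal Z^S),\qquad \hat g\hat f=\mathrm{id}\ \text{ on }\textstyle\prod_k\hat g_k(f(\mathcal Z^S)).$$
*Then, on all of $\mathcal Z$, we have $\hat f\hat gf=f$, and $\hat gf$ is a slot-wise diffeomorphism onto its image up to a permutation of slots.*

## 4 Generalizing Decoders in Practice

**Extensions of additive decoders.** Suppose $\mathcal F^*$ approximates every continuous additive decoder and generalizes stably. Its law must then be ordinary addition, so all its members are additive. Softmax-masked decoders and decoders with polynomial interactions therefore do not generalize stably. This is consistent with Brady et al. (2025), whose guarantee concerns exact agreement.

**Softmax masks.** Here failure occurs even at zero training error. Let $K=2$ and $\delta<1/2$. Consider a pixel with true value $u(z_1)$, where $u=0$ for $z_{1,1}\le2\delta$. Give slot 1 weight $1$ and color $2u(z_1)$, and give slot 2 weight $w(z_2)>0$ and color $0$. The output is $2u/(1+w)$. It is exact on $\mathcal Z^{\delta,1}$ whenever $w=1$ for $z_{2,1}\ge\delta$. Large values of $w$ elsewhere erase the object from unseen combinations. This matches the failure that Wiedemer et al. (2024) observed for softmax decoders.

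**Alpha compositing.** Describe a pixel by a color $c\in\mathbb R^3$ and an optical depth $s$. Placing one layer over another (Porter and Duff, 1984) is the Lie group law
$$(c,s)\circ(c',s')=(c+e^{-s}c',\ s+s').$$
Layered decoders therefore generalize stably when accumulated opacity is part of the image. Exact opacity is excluded: under a group law, a change that is visible in one context is visible in every context.

The hypotheses of Thm. 4 can be met in this model. Give each slot some private pixels of constant opacity whose colors list its monomials of degrees one and two. This makes $f$ an embedding and gives nonlinearity. For each $k<K$, add a pixel shared only by slots $k$ and $k+1$, in which the front opacity and the back color vary linearly. This gives visible order. All remaining pixels can have arbitrary smooth layers.

## 5 Related Work

**Theory of compositional generalization.** Sufficient conditions are known for additive models (Dong and Ma, 2023; Lachapelle et al., 2023; Wiedemer et al., 2024), for known compositions under a rank condition (Wiedemer et al., 2023), and for polynomial interactions (Brady et al., 2025). Matthes et al. (2025) extend the associated identifiability results. The closest necessity result is that of Uselis et al. (2026), who derive linear structure for embeddings of discrete concepts. Mishchenko and Gavrilin (2026) build known group laws into network layers. In our results the group law is a conclusion.

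**Groups from closure conditions.** Deriving a group from completion of rectangles goes back to Reidemeister (1929), and related conditions underlie additive conjoint measurement (Luce and Tukey, 1964). Eq. 1 is consistency around a cube in the sense of Adler et al. (2003). The algebra behind Thm. 3 uses the argument of Eckmann and Hilton (1962). It parallels the description of $k$-fold ergodic $k$-step nilspaces by Antolín Camarena and Szegedy (2010), whose axioms include cube symmetries that we do not assume. These works start from an algebraic condition, which we derive from generalization.

**Approximate laws.** Thm. 2(b) uses the doubling argument of Hyers (1941) and a rearrangement idea familiar from periodic metrics (Burago, 1992). In our setting the group operation itself is unknown and only approximately associative. Gowers and Long (2020) study a different, combinatorial form of approximate associativity.

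## 6 Discussion

**Scope.** The classification concerns uniform guarantees for expressive architectures. Other architectures may still generalize for ground truths that satisfy quantitative nondegeneracy conditions, or when object appearance is restricted. Our results show that some such additional assumption is unavoidable. We report no experiments and do not analyze optimization.

**Extensions of theory.** Compatible families for ordered slots are characterized by Eq. 1 but not enumerated. The constant in Thm. 2(b) comes from compactness, and its dependence on $N$ is open. Our reduction also requires $M\ge2$.

**Conclusion.** Additivity was introduced as a convenient sufficient condition. For expressive architectures with interchangeable slots it is also necessary for stable generalization, up to a link. Ordering the slots admits further interactions, all governed by Lie group laws.

## A Definitions and Proofs

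### A.1 Standard Facts

We use two classical theorems on topological groups.

- **(G1)** A locally Euclidean topological group is isomorphic to a Lie group (Gleason, Montgomery and Zippin; see Montgomery and Zippin, 1955). Connected abelian Lie groups are products of a vector space and a torus. Hence an abelian topological group homeomorphic to $\mathbb R^N$ is isomorphic to $(\mathbb R^N,+)$.
- **(G2)** A connected locally compact group with a compatible bi-invariant metric is the product of some $\mathbb R^m$ and a compact group (Freudenthal–Weil; see Weil, 1940).

We also use McShane's extension formula in the following form.

- **(M)** Suppose a nonempty set of pairs $(x,y)$, with $y\in\mathbb R^N$, satisfies $|y-y'|\le L\|x-x'\|+\tau$. Then some $\sqrt NL$-Lipschitz map $T$ has $|T(x)-y|\le\sqrt N\tau$ for every pair. Indeed, take $T_i(\xi)=\inf_{(x,y)}(y_i+L\|\xi-x\|)$.

### A.2 From Generalization to Completion Laws

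For points $a,b$ of a product $A_1\times\dots\times A_K$, let $a^I$ take the slots in $I$ from $b$ and the others from $a$. A *$J$-face* of a map $f$ is an array $x_I=f(a^I)$ indexed by $I\subseteq J$. We allow $a_k=b_k$. The *top* of the face is $x_J$, and its *lower values* are $x_<=(x_I)_{I\subsetneq J}$. Put $\|x_<\|=\max_{I\subsetneq J}|x_I|$.

A *law of order $r$* is a family of continuous maps $T_J$, one for each $J$ of size $r+1$. A map *obeys* the law if all its $J$-faces satisfy $x_J=T_J(x_<)$.

The *$r$-cross* of a product with a base point consists of the points that differ from the base in at most $r$ slots. A law is *free* if, on every finite product, arbitrary values on the $r$-cross extend to a map that obeys it.

**Lemma 5 (Reduction).** *Let $\mathcal F$ be $r$-expressive and let $\mathcal Z^S$ hold out $(r+1)$-tuples.*

*(a) If $\mathcal F$ generalizes stably, its members obey a unique law of order $r$, and this law is free.*

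*(b) If $\mathcal F$ $(L,\varepsilon)$-generalizes, any two $J$-faces $x,y$ of members of $\mathcal F$, with $|J|=r+1$, satisfy $|x_J-y_J|\le L\|x_<-y_<\|+3\varepsilon$.*

*Proof.* Fix $J$. A *patch* is a map $c:[0,1]^J\to\mathbb R^N$ obtained from some $f\in\mathcal F$ by freezing the slots outside $J$ and inserting $\gamma_k(t_k)$ into each slot $k\in J$. Each $\gamma_k$ is a smooth embedded arc or a constant. Every face is the vertex array of a patch. Let $\partial=\{t:\text{some }t_k=0\}$ and $\mathbf 1=(1,\dots,1)$.

**Step 1: the values on $\partial$ control the top.** Choose smooth $\beta_k:[0,1]\to[0,1]$ that vanish outside $U_k$ and attain the value $1$. The map $\beta(z)=(\beta_k(z_{k,1}))_{k\in J}$ sends $\mathcal Z^S$ into $\partial$ and some point of $\mathcal Z$ to $\mathbf 1$.

For any patch $c$, the map $c(\beta(z))$ is a uniform limit of members of $\mathcal F^*$. Indeed, an arc $\gamma_k$ extends to an embedding $\Gamma_k$ of a neighborhood of $[0,1]\times\{0\}^{M-1}$. For small $\eta>0$,
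$$z_k\mapsto\Gamma_k\big(\beta_k(z_{k,1})+\eta z_{k,2},\ \eta z_{k,1},\ \eta z_{k,3},\dots,\eta z_{k,M}\big)$$
is an embedding, and it tends to $\gamma_k(\beta_k(z_{k,1}))$ as $\eta\to0$. Constants are limits of affine embeddings.

Both properties in Def. 4 pass to the uniform closure of $\mathcal F^*$. So in case (a), patches that converge uniformly on $\partial$ also converge at $\mathbf 1$. In case (b), any two patches satisfy
$$|c(\mathbf 1)-c'(\mathbf 1)|\le L\|c-c'\|_\partial+\varepsilon.\tag{4}$$

**Step 2: only the vertices matter.** For lower values $\xi$, let $u_\xi:\partial\to\mathbb R^N$ be their multilinear interpolation on each facet. Then $\|u_\xi-u_{\xi'}\|_\partial\le\|\xi-\xi'\|$.

Since $M\ge2$, there are smooth embedded arcs $\alpha,\alpha'$ in $[0,1]^M$ that start at $0$, end at a common point, and meet nowhere else. Let $c$ be a patch with lower values $\xi$. Set the slots outside $J$ to $0$. For $t\in\partial$, prescribe
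$$c(t)\ \text{ at }(\alpha(t_k))_{k\in J},\qquad u_\xi(t)\ \text{ at }(\alpha'(t_k))_{k\in J}.$$
These points form two compact subsets of the $r$-cross. They meet only at vertices, where the prescriptions agree. Tietze's theorem and expressivity therefore give patches $c_n,c_n'$ with
$$c_n\to c\ \text{ and }\ c'_n\to u_\xi\ \text{ uniformly on }\partial,\qquad c_n(\mathbf 1)=c_n'(\mathbf 1).\tag{5}$$
Using $\alpha'$ alone shows that every $u_\xi$ is a limit of patches on $\partial$.

For (b), construct these sequences for both faces. Apply Eq. 4 to $(c,c_n)$ for each face and once between the two primed sequences, and let $n\to\infty$.

**Step 3: the law.** For (a), define $T_J(\xi)=\lim c'_n(\mathbf 1)$ for any patches $c_n'\to u_\xi$ on $\partial$. Interleaving two sequences shows that this is well defined, and a diagonal argument shows that $T_J$ is continuous. Interleaving $c_n$ with the constant sequence $c$ in Eq. 5 gives $c(\mathbf 1)=T_J(\xi)$. Hence $\mathcal F$ obeys the law. The law is unique because the lower values of faces of $\mathcal F$ are dense.

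For freeness, embed each finite set $A_k$ in $\mathcal Z_k$ with its base point at $0$. Choose $p_n\in\mathcal F^*$ converging to the given values on the cross. By continuity of the $T_J$ and induction on the number of non-base slots, the $p_n$ converge on the whole product. The limit obeys the law. ∎

### A.3 From Completion Laws to Generalization

**Lemma 6 (Propagation).** *Let $p:\mathcal Z\to\mathbb R^N$ obey a law of order $r$. Each value $p(z)$ is obtained from values on $\mathcal Z^{\delta,r}$ by a formula in the $T_J$. The formula does not depend on $p$, and its size is bounded in terms of $K$ and $\delta$.*

*For $r=1$, two continuous maps that obey the law and agree on a convex slot-supported set with nonempty interior agree on $\mathcal Z$.*

*Proof.* Join the points $y^k=(z_k,\dots,z_k)$, $k\in[K]$, by a polygonal path, and cut each segment into $\lceil1/\delta\rceil$ equal pieces. Call the resulting points $w^0,\dots,w^n$. Associate with $i\in\{0,\dots,n\}^K$ the point $(w_1^{i_1},\dots,w_K^{i_K})$. One of these points is $z$.

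If $i$ has no $r+1$ entries that are pairwise at least $2$ apart, its point lies in the strip. Otherwise choose such a set $J$ of entries. We may assume it contains an entry equal to $\mu=\min_k i_k$. Form the $J$-face with top $i$ whose other vertices arise by making a nonempty subset of the following moves: raise that minimal entry by one, or lower another entry of $J$ by one. Each of these vertices has a lexicographically smaller value of
$$\Big(\sum_k(i_k-\mu-1)_+,\ \#\{k:i_k=\mu\}\Big),$$
with $\mu$ recomputed at that vertex. Induction gives the formula.

For the last claim, let $z$ be interior to $\mathcal Z$. The interior of a convex body projects onto the interior of its projection, so there are interior training points $y^k$ with $y^k_k=z_k$. Subdivide the path through them so finely that every slot-wise mixture of two consecutive points is a training point. The same induction applies. Continuity handles the boundary of $\mathcal Z$. ∎

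In particular, an architecture that obeys a law generalizes stably from every strip of that order.

### A.4 Proof of Theorem 1

**Lemma 7.** *Suppose a ternary operation on a set with a chosen element $0$ satisfies*
$$[x,x,v]=v,\quad[u,x,x]=u,\quad[w,u,[u,x,v]]=[w,x,v],\quad[[u,x,v],v,w]=[u,x,w].\tag{6}$$
*Then $a\circ b=[a,0,b]$ is a group law with identity $0$, and $[u,x,v]=u\circ x^{-1}\circ v$.*

*Proof.* Let $\lambda_{u,x}=[u,x,\cdot\,]$. The identities say that $\lambda_{x,x}=\mathrm{id}$, that $\lambda_{u,x}(x)=u$, that $\lambda_{w,u}\lambda_{u,x}=\lambda_{w,x}$, and that each such map $\lambda$ equals $\lambda_{\lambda(v),v}$ for every $v$. These maps therefore form a group acting simply transitively. Identify $\lambda$ with $\lambda(0)$ and use $\lambda_{u,x}=\lambda_{u,0}\lambda_{x,0}^{-1}$. ∎

**Necessity.** Assume condition 1 and take the free law of Lem. 5. Write $[u,x,v]_{jk}$ for the top of the face with $x_\emptyset=x$, $x_{\{j\}}=u$ and $x_{\{k\}}=v$. By definition, $[u,x,v]_{kj}=[v,x,u]_{jk}$.

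Degenerate faces give the first two identities in Eq. 6. For the third, prescribe $x,u,w$ along slot $j$ and $x,v$ along slot $k$. By freeness these values extend to a $3\times2$ grid. Its last entry equals both $[w,x,v]$ and $[w,u,[u,x,v]]$. The fourth identity follows from a $2\times3$ grid.

Lem. 7 gives a group law $\circ_{jk}$. Multiplication and the inverse $[0,x,0]$ are continuous, so it is a Lie group law by (G1). Next, prescribe $x$ at the base of a $2\times2\times2$ grid and $a,b,c$ at its neighbors in directions $i,j,k$. Computing the far vertex from the faces based at $a$ and at $b$ gives Eq. 1. Finally, with the other slots frozen,
$$f(z_j,z_k)=f(z_j,0)\circ_{jk}f(0,0)^{-1}\circ_{jk}f(0,z_k).\tag{7}$$
This proves condition 2.

**Sufficiency.** A factorizing map obeys the law given by the brackets, by cancellation. So Lem. 6 gives $2\Rightarrow3$. Strips hold out pairs, so $3\Rightarrow1$.

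**Every compatible family occurs.** We extend arbitrary continuous data on the 1-cross by induction on the number of nonzero slots. Choose two nonzero slots $j,k$ and define $f(z)$ by Eq. 7.

Two choices that share a slot give the same value. To see this, consider the cube obtained by resetting subsets of the three slots involved to $0$. Its three lower faces obey the law by induction, so Eq. 1 applies. Any two choices are connected by such changes.

Thus Eq. 7 holds for all pairs, including trivially when $z_j$ or $z_k$ is zero. The extension factorizes, and it is continuous because it is a fixed composition of brackets applied to the data. The class of all continuous factorizing decoders is therefore expressive.

**Interchangeable slots.** By uniqueness of the law, $\circ_{jk}$ is the same for all ordered pairs. In particular it equals its opposite, so it is abelian. By (G1) there is an isomorphism $\psi:(\mathbb R^N,+)\to(\mathbb R^N,\circ)$. Repeated use of Eq. 7 gives Eq. 2. Conversely, maps of that form factorize over the law transported from addition by $\psi$, after translating the argument of $\psi$ so that $\psi(0)=0$. ∎

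### A.5 Proof of Theorem 2(a)

An $(L,0)$ bound implies stable generalization. By Lem. 5(b), the resulting brackets are $L$-Lipschitz. It remains to prove the following.

**Lemma 8.** *If the brackets of a compatible family are $L$-Lipschitz, all its laws coincide, and they are isomorphic to addition by a $C(L,N)$-bi-Lipschitz map.*

*Proof.* For one law $\circ$, the metric $\sup_{a,b}|a\circ x\circ b-a\circ y\circ b|$ is bi-invariant and lies between $|x-y|$ and $L^2|x-y|$. The compact factor in (G2) is a contractible compact Lie group, hence trivial. Every law is therefore abelian.

Let $A$ and $A'$ be the translation groups of $\circ_{ij}$ and $\circ_{ik}$. If $K=2$, set $A'=A$. Otherwise put $y=[b,x,c]_{jk}$. Eq. 1 and its version with $j,k$ exchanged give
$$\big[[a,x,b]_{ij},b,y\big]_{ik}=\big[[a,x,c]_{ik},c,y\big]_{ij}.$$
As a function of $a$, the left side is an arbitrary element of $A'A$, and the right side lies in $AA'$. So $H=AA'$ is a group of $L^2$-Lipschitz maps.

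Let $d$ be the length metric induced by $\sup_{h\in H}|hx-hy|$. It is $H$-invariant and satisfies $|x-y|\le d(x,y)\le L^2|x-y|$. It is therefore proper and geodesic.

Use coordinates in which $A$ acts by ordinary translations. The closed $d$-ball $B_\rho$ about $0$ is the Minkowski sum of $m$ copies of $B_{\rho/m}$. By the Shapley–Folkman lemma, its convex hull lies within $N\operatorname{diam}B_{\rho/m}$ of it. Letting $m\to\infty$ shows that $B_\rho$ is convex. Hence $B_{m\rho}=mB_\rho$, so $d$ comes from a norm.

By the Mazur–Ulam theorem, every $h\in A'$ is affine. Since $A'$ is abelian and acts transitively by isometries, $d(hx,x)$ is independent of $x$. The linear part of $h$ is therefore the identity, and $A'=A$. All laws coincide. By John's theorem, a linear change of coordinates makes the norm $\sqrt N$-equivalent to the Euclidean norm, which gives the bi-Lipschitz bound. ∎

### A.6 Proof of Theorem 2(b)

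By part (a) we may assume $\varepsilon>0$, and we rescale images so that $\varepsilon=1$. Constants $C$ depend only on $L$ and $N$, and $\approx$ means equality up to such a constant.

**Step 1: an approximate group.** By interchangeability, all ordered pairs of slots have the same set of faces. Lem. 5(b) and (M) give one $C$-Lipschitz operation $T(u,x,v)=[u,x,v]$ that predicts the top of every face up to error $C$. By expressivity, the grids of App. A.4 can be realized approximately. Hence Eq. 6 and $[u,x,v]=[v,x,u]$ hold with $\approx$ in place of equality.

Put
$$a\oplus b=[a,0,b],\qquad a\ominus b=[a,b,0],\qquad Da=a\oplus a.$$
By Lem. 7 and completeness of equational logic, each identity of abelian groups follows from the identities above by finitely many substitutions. As $T$ is Lipschitz, each *fixed* such identity holds with $\approx$. We use only finitely many.

To control long sums, define
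$$d(a,b)=\max\Big\{|a-b|,\ \sup_c|(a\oplus c)-(b\oplus c)|\Big\}.$$
Then $|a-b|\le d(a,b)\le C|a-b|$. Approximate associativity and commutativity give
$$d(a\oplus c,\ b\oplus c')\le d(a,b)+d(c,c')+C.\tag{8}$$

Limits below are taken along a fixed nonprincipal ultrafilter. The rescaled operations $T(\rho\,\cdot)/\rho$ are uniformly Lipschitz and satisfy the identities up to $C/\rho$. Any limit with $\rho\to\infty$ is thus the bracket of an exact abelian group. By Lem. 8 with $K=2$, that group is $C$-bi-Lipschitz isomorphic to $(\mathbb R^N,+)$.

**Step 2: an approximate homomorphism.** Induction using Eq. 8 gives
$$d(D^ja,D^jb)\le2^j(d(a,b)+C),\qquad|D^j0|\le C2^j,\qquad d\big(D^j(a\oplus b),\,D^ja\oplus D^jb\big)\le C2^j.$$
Let $\psi_\infty$ be the isomorphism from $(\mathbb R^N,+)$ to the limit group for $\rho=2^j$. Define
$$\theta(a)=\psi_\infty^{-1}\big(\lim_j2^{-j}D^ja\big).$$
Then
$$|\theta(a)-\theta(b)|\le C|a-b|+C,\qquad\theta(0)\approx0,\qquad\theta(a\oplus b)\approx\theta(a)+\theta(b).\tag{9}$$
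The next three steps show that $\theta$ does not collapse distances.

**Step 3: rearranging long sums.** A *balanced sum* of $2^t$ terms is bracketed as a complete binary tree. By Eq. 8, changing its terms from $a_i$ to $b_i$ moves it by at most $\sum_id(a_i,b_i)+C2^t$. We claim:

> Permuting the terms of a balanced sum of length $m$ with at most $q$ distinct terms moves it by at most $Cq^4m$.

Any two orderings and bracketings of $\ell$ terms are connected by $O(\ell^2)$ uses of commutativity and associativity. By Eq. 8 each costs at most $C\ell$, so the two sums are within $C\ell^3$.

Let $s_1,\dots,s_q$ be the distinct terms. For a nonzero count vector $\kappa\in\mathbb N^q$, let $P(\kappa)$ be a fixed bracketed sum of the elements $D^bs_i$, one for each nonzero binary digit, in position $b$, of each $\kappa_i$. If $\kappa,\kappa'$ each have total $2^{t-1}$, then $P(\kappa)\oplus P(\kappa')$ has at most $2qt$ terms. It becomes $P(\kappa+\kappa')$ through rearrangements and at most $2qt$ exact carries $D^bs\oplus D^bs=D^{b+1}s$. The total cost is at most $C(qt)^4$.

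Let $E_t$ be the largest distance between a balanced sum of length $2^t$ and $P$ of its count vector. Then $E_0=0$ and $E_t\le2E_{t-1}+C(qt)^4$. Hence $E_t\le Cq^42^t$, which proves the claim.

**Step 4: $\theta$ is nearly onto.** We claim that for each $\eta\in(0,1)$ there is $\rho_0(\eta,L,N)$ with this property. If $\rho\ge\rho_0$, every $y$ with $|y|\le\rho$ lies within $C\eta\rho$ of some $\theta(a)$ with $|a|\le C\rho$. Since $\psi_\infty$ is bi-Lipschitz and fixes $0$, it suffices to prove this for $\psi_\infty\theta$.

Let $n\le\rho$ be a power of two, to be chosen below, and put $m=2^jn$. Cut the segment from $0$ to $2^jy$ into $m$ equal pieces with endpoints $x_0,\dots,x_m$. Each increment $x_{i+1}\ominus x_i$ has norm at most $C\rho/n$. Since $(v\ominus u)\oplus(w\ominus v)\approx w\ominus u$, their balanced sum is within $Cm$ of $2^jy$. Modify this sum in three ways.

1. Round each term to a fixed $(\eta\rho/n)$-net of the ball of radius $C\rho/n$. The net has at most $q=q(\eta,L,N)$ points. This costs at most $C2^j\eta\rho+Cm$.
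2. Change at most $q2^j$ terms so that every count is divisible by $2^j$, by assigning all remainders to one net point. This costs at most $Cq2^j\rho/n+Cm$.
3. Permute the terms into $2^j$ identical blocks of length $n$. By Step 3 this costs at most $Cq^4m$.

The result is $D^ja$, where $a$ is a balanced sum of $n$ net points. Comparison with a balanced sum of zeros gives $|a|\le C\rho$. Moreover,
$$|2^{-j}D^ja-y|\le C\big(\eta\rho+q\rho/n+q^4n\big).$$
Choose $n\ge q/\eta$ and then $\rho_0=q^4n/\eta$. The element $a$ ranges over a finite set independent of $j$, so it is constant along the ultrafilter. The claim follows.

**Step 5: $\theta$ is nearly injective.** We claim that $|a|\le C|\theta(a)|+C$.

Otherwise there are operations $T_i$ and maps $\theta_i$ as above, with the same constants, and points $a_i$ with $\rho_i:=|a_i|\ge i(|\theta_i(a_i)|+1)$. The operations $T_i(\rho_i\,\cdot)/\rho_i$ converge to the bracket of a group $G\cong(\mathbb R^N,+)$. By Eq. 9, the maps $\theta_i(\rho_i\,\cdot)/\rho_i$ converge to a Lipschitz homomorphism $\Theta:G\to(\mathbb R^N,+)$.

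By Step 4, the closure of the image of $\Theta$ contains the unit ball. So $\Theta$ is a surjective linear map between $N$-dimensional spaces, and hence injective. But it annihilates the unit vector $\lim a_i/\rho_i$, a contradiction.

Since $(a\ominus b)\oplus b\approx a$ and $0\oplus b\approx b$, it follows that
$$|a-b|\le C|a\ominus b|+C\le C|\theta(a)-\theta(b)|+C.$$
By (M) we may replace $\theta$ by a $C$-Lipschitz map within distance $C$ of it. Applying (M) to the pairs $(\theta(a),a)$ then gives a $C$-Lipschitz $\psi$ with $\psi(\theta(a))\approx a$.

**Step 6: conclusion.** Since $[u,x,v]\oplus x\approx u\oplus v$, Eq. 9 shows that $F=\theta f$ satisfies
$$|F(a^{\{j,k\}})-F(a^{\{j\}})-F(a^{\{k\}})+F(a)|\le C$$
on every face, for every $f\in\mathcal F$. Take $a=0$ and $b=z$. The quantity $F(z)-F(0)-\sum_k\big(F(a^{\{k\}})-F(0)\big)$ telescopes into $\binom K2$ such mixed differences. This gives the first estimate, and applying $\psi$ gives the second. Undoing the rescaling restores the factor $\varepsilon$.

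For the converse, apply Lem. 6 to the law $u-x+v$. It gives $\|s\|_{\mathcal Z}\le C(K,\delta)\|s\|_{\mathcal Z^{\delta,1}}$ for every additive $s$. Use this on the difference of the additive approximations of $\theta p$ and $\theta q$, and then apply $\psi$. In case (a), take $\theta=\psi^{-1}$. ∎

### A.7 Proof of Theorem 3

Under condition 2, all $(r+1)$-fold mixed differences of $\psi^{-1}f$ vanish. This is a law of order $r$, so Lem. 6 gives $2\Rightarrow3$. The implication $3\Rightarrow1$ is immediate. Now assume condition 1 and take the free law of Lem. 5.

**Step 1: cubes.** Fix $J$ with $|J|=r+1$. Call an array on $\{0,1\}^J$ a *cube* if its top is $T_J$ of its lower values. By freeness, the cubes are exactly the faces of maps that obey the law. They have three properties.

- Reflections of cubes are cubes. Hence the values at all but any one vertex can be chosen freely, and they determine the last value.
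- An array that is constant in one direction is a cube, because an $r$-dimensional array can be prescribed freely.
- If $(P,Q)$ and $(Q,R)$ are cubes, written as pairs of opposite facets, then so is $(P,R)$. Indeed, take a three-layer grid with its base point in layer $Q$, and prescribe the three arrays on its $r$-cross. The extension agrees with $P$ and $R$ at the two remaining points.

**Step 2: an abelian group.** Fix $k\in J$. For arrays $P,Q$ on $\{0,1\}^{J\setminus k}$, write $P\sim Q$ if $(P,Q)$ is a cube. By Step 1 this is an equivalence relation. Let $\langle P\rangle$ be the class of $P$, and let $\mathcal A$ be the set of classes.

Varying any one entry of $P$ gives a bijection $\mathbb R^N\to\mathcal A$. Arrays that are constant in some direction are all equivalent to the zero array. We call their class $0$.

For $j\in J\setminus k$, split arrays into facets transverse to $j$ and set
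$$\langle U,V\rangle+_j\langle V,W\rangle=\langle U,W\rangle.$$
Any two classes have such representatives, by the bijection above. The result does not depend on them, by gluing cubes in direction $j$. This is a group law with identity $0$, in which $\langle U,V\rangle$ has inverse $\langle V,U\rangle$.

Since $r\ge2$, there are distinct $i,j\in J\setminus k$. Consider a grid with three points in directions $i,j$ and two in the others. Each of its four cells has a vertex of its own, so the cells can be given arbitrary classes. Gluing them in the two possible orders gives
$$(a+_ib)+_j(c+_id)=(a+_jc)+_i(b+_jd).$$
Setting $b=c=0$ shows that the two operations coincide. Setting $a=d=0$ shows that they are commutative.

**Step 3: cubes have alternating sum zero.** Let $\vartheta(x)$ be the class of the array with top $x$ and all other entries $0$. This is a bijection with $\vartheta(0)=0$. Extend an array $P$ to $\{*,0,1\}^{J\setminus k}$ by putting $0$ wherever a coordinate is $*$. In each direction, write the interval from $0$ to $1$ as the difference of the two intervals starting at $*$. This yields
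$$\langle P\rangle=\sum_{v\in\{0,1\}^{J\setminus k}}(-1)^{r-|v|}\,\vartheta(P_v),$$
where $|v|$ counts the ones in $v$. Transport the group law to $\mathbb R^N$ by $\vartheta$ and call it $+_J$. In this group,
$$T_J(x_<)=\sum_{I\subsetneq J}(-1)^{r-|I|}x_I.\tag{10}$$
Subtraction is a special case of $T_J$, so the group is topological.

**Step 4: the group does not depend on $J$.** It suffices to compare $J=I\cup\{j\}$ with $J'=I\cup\{k\}$, where $|I|=r$. Put $U=I\cup\{j,k\}$. Choose distinct $i,i'\in I$ and let $I'=U\setminus\{i,i'\}$.

On the $r$-cross of $\{0,1\}^U$, prescribe $a$ at $I$, $b$ at $I'$ and $0$ elsewhere. By Eq. 10, the value at $U\setminus\{l\}$ is $a$ for $l\in\{j,k\}$, is $b$ for $l\in\{i,i'\}$, and is $0$ otherwise. The $J$-face with top $U$ gives the value $a+_Jb+_Jb-_Jb=a+_Jb$ at $U$. The $J'$-face gives $a+_{J'}b$. Hence the laws agree.

By (G1), let $\psi$ be an isomorphism from $(\mathbb R^N,+)$ to the common group. By Eq. 10, every $(r+1)$-fold mixed difference of $\psi^{-1}f$ vanishes. Inclusion–exclusion at the base point writes $\psi^{-1}f$ as a sum of terms that each depend on at most $r$ slots. ∎

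### A.8 Proof of Theorem 4

Let $h=\hat gf$. On the interior of $\mathcal Z^S$ we have $\hat fh=f$, so $Dh$ is invertible there. Put $W_i=(Dh)^{-1}V_i$.

**Step 1: the slots are identified.** For $u\in V_j$, the quantity $\omega(u)$ depends only on $z_1,\dots,z_j$. Hence $B(V_k,V_j)=0$ for $j<k$. The Maurer–Cartan identity gives
$$B(v,u)-B(u,v)=[\omega(v),\omega(u)].\tag{11}$$
Modulo $\mathcal T+[\mathcal T,\mathcal T]$, the form $B$ is therefore symmetric and block diagonal.

The form $\hat B$ of $\hat f$ has the same vanishing blocks. By the chain rule, $B(v,u)\equiv\hat B(Dh\,v,Dh\,u)$ modulo $\mathcal T$. So
$$B(W_l,W_i)\subseteq\mathcal T\qquad\text{for }i<l.\tag{12}$$
Let $u\in W_i$ and $v\in W_l$. By nonlinearity, $u_kv_k^\top+v_ku_k^\top=0$ for every slot $k$, so $u_k=0$ or $v_k=0$. The $K$ spaces $W_i$ thus involve disjoint nonempty sets of slots. It follows that $W_i=V_{\pi(i)}$ for a permutation $\pi$. By continuity, $\pi$ is constant on the connected interior.

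**Step 2: the order is identified.** If the group is abelian, relabel the model slots so that $\pi=\mathrm{id}$. Otherwise, suppose $\pi^{-1}(k+1)<\pi^{-1}(k)$. Then $B(V_k,V_{k+1})\subseteq\mathcal T$ by Eq. 12, while $B(V_{k+1},V_k)=0$. By Eq. 11 this contradicts visible order. Hence $\pi=\mathrm{id}$.

**Step 3: generalization.** By continuity, $Dh$ is block diagonal on $\mathcal Z^S$. By convexity and slot support, $h$ agrees there with a slot-wise map $h^*$ defined on all of $\mathcal Z$. Each $h_k^*$ is continuous, since the projection of the compact set $\mathcal Z^S$ onto $\mathcal Z_k$ is a quotient map.

The maps $f$ and $\hat fh^*$ obey the same law and agree on $\mathcal Z^S$. By Lem. 6 they agree on $\mathcal Z$. Since $h^*(\mathcal Z)=\prod_k\hat g_k(f(\mathcal Z^S))$, consistency gives
$$\hat gf=\hat g\hat fh^*=h^*,\qquad\hat f\hat gf=f\qquad\text{on }\mathcal Z.$$
The first identity shows that $h^*$ is $C^2$. The second shows that it is injective with invertible derivative. Each $h_k^*$ is therefore a diffeomorphism onto its image. ∎
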